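# Accelerated dual decomposition without a common iteration counter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the distributed accelerated dual gradient algorithm of Giselsson et al. for strongly convex quadratic problems with a 1-norm term and linear constraints. The units communicate in rounds, but each computes its momentum $\frac{n-1}{n+2}$ from its own counter $n$. If no counter is ever below 4, the algorithm converges for every pattern of local restarts. The value 4 is sharp at the nominal step size, and if restarts to zero momentum are allowed, no fixed reduction of the step size guarantees convergence. With counters of at least 4, the rate $O(\frac1{k^2})$ survives arbitrary offsets and finitely many restarts. For a large dual condition number $\kappa$ and restarts to 4 with period $2\le K\le40\sqrt\kappa$ and arbitrary phases, the worst-case iteration count is $\Theta(\frac{\kappa\ln K}{K}\ln\frac1\epsilon)$. At a period that gives $O(\sqrt\kappa\ln\frac1\epsilon)$ iterations in phase, restarting out of phase costs a factor of order $\ln\kappa$.

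**Keywords:** Distributed optimization, Accelerated gradient algorithm, Restart, Model predictive control

## 1. Introduction

Accelerated gradient methods reach the rate $O(\frac1{k^2})$ by adding a momentum term whose coefficient grows with the iteration number $k$ [2, 3]. Setting this number back is called a restart. Under quadratic growth with condition number $\kappa$, a suitable restart period gives accuracy $\epsilon$ in $O(\sqrt\kappa\ln\frac1\epsilon)$ iterations [4, 5, 6].

Giselsson, Doan, Keviczky, De Schutter and Rantzer [1] combined acceleration with dual decomposition for distributed model predictive control. Their units exchange variables only with neighbors, and the step size can be computed in advance. One global quantity remains, namely $k$ itself. A unit may reboot, or restart after a local test or a local change of data. Its counter then differs from those of its neighbors, and the known analyses no longer apply.

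In this work we ask what the algorithm does in that situation. The answer rests on a feature of the implementation in [1], where each unit extrapolates its primal and dual variables separately. With unequal counters, this produces a symmetric momentum matrix. We show that an energy function then decreases as long as every momentum coefficient is at least $\frac12$. Below this threshold, too little momentum at one unit can cause exponential divergence. We also prove accelerated rates for offset and restarted counters, and determine the worst-case cost of restarting out of phase for periods up to order $\sqrt\kappa$.

Earlier work on relaxed synchronization concerns mainly the timing of updates. The method in [7] needs only local synchrony, the one in [8] replaces the counter in randomized gossip by continuous time, and [9] tolerates delays under diagonal dominance. Block-dependent momentum appears in [10], where blocks are updated one after another. Linear convergence of the unaccelerated distributed method is shown in [11], and accelerated linear convergence with a common constant momentum in [12]. We know of no earlier analysis of simultaneous updates with freely restarted local counters. Our proofs use three standard tools: a mechanical energy as in [13], the inexact-gradient argument of [14], and the multiplier method for damped oscillations [15].

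Section 2 states the problem and Section 3 its dual. Section 4 contains the algorithm and the convergence results. Section 5 gives the divergent examples and the lower bounds, and Section 6 concludes.

## 2. Problem Setup

As in [1], we consider
$$
\min_x\ \tfrac12x^THx+g^Tx+\gamma\|Px-p\|_1\quad\text{s.t.}\quad A_1x=B_1,\quad A_2x\le B_2, \tag{1}
$$
where $\gamma>0$ and $H=\mathrm{blkdiag}(H_1,\dots,H_M)$. Unit $i$ holds the block $x_i$ of $x$. Each row of $A_1$, $A_2$ and $P$ is owned by one unit whose variables appear in it.

**Assumption 1.** *Each $H_i$ is symmetric positive definite.*

**Assumption 2.** *Some $x$ satisfies $A_1x=B_1$ and $A_2x<B_2$. The rows of $A_1$ and $P$ are linearly independent.*

At iteration $k$, unit $i$ has an integer counter $n_i^k\ge1$ with $n_i^{k+1}\le n_i^k+1$. It *restarts* whenever its counter does not increase, and it may decide to do so by any rule. Its momentum $\beta_i^k$ and damping $\theta_i^k$ are
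$$
\beta_i^k=\frac{n_i^k-1}{n_i^k+2},\qquad \theta_i^k=1-\beta_i^k=\frac3{n_i^k+2}.
$$
The classical restart sets the counter to 1. The condition $n_i^k\ge4$ is equivalent to $\beta_i^k\ge\frac12$.

We use the Euclidean norm and write $\|v\|_R^2=v^TRv$.

## 3. Dual problem

Let $\mathcal A=[A_1^T\ A_2^T\ P^T]^T$ and $\mathcal B=[B_1^T\ B_2^T\ p^T]^T$, and partition $\mathcal A=[\mathcal A_1,\dots,\mathcal A_M]$ according to $x$. The dual of (1) is to minimize
$$
f(z)=\tfrac12(\mathcal A^Tz+g)^TH^{-1}(\mathcal A^Tz+g)+\mathcal B^Tz
$$
over a product of intervals $Z$. The interval is $\mathbb R$ for a row of $A_1$, $[0,\infty)$ for a row of $A_2$, and $[-\gamma,\gamma]$ for a row of $P$.

Put $x(z)=-H^{-1}(\mathcal A^Tz+g)$, so that $\nabla f(z)=\mathcal B-\mathcal Ax(z)$. The set $Z^*$ of minimizers is non-empty and bounded, and $x(z^*)$ is the solution $x^*$ of (1) for every $z^*\in Z^*$ [1, Proposition 2 and proof of Theorem 1].

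Fix $L\ge\|\mathcal AH^{-1}\mathcal A^T\|_2$. The step size $\frac1L$ is called *nominal* when equality holds. With $f^*$ the minimum of $f$ on $Z$, define
$$
\phi=\frac{f-f^*}{L},\qquad Q=\frac1L\mathcal AH^{-1}\mathcal A^T,\qquad S=I-Q,\qquad G=I-\tfrac12Q .
$$
Then $Q$ is the Hessian of $\phi$, and $0\preceq Q\preceq I$. The proofs of all propositions are in the Appendix.

**Proposition 1.** *For all $z\in Z$,*
$$
\|x(z)-x^*\|_H^2\le2\,(f(z)-f^*). \tag{2}
$$
*For each $z^0\in Z$, the set $\{z\in Z:\phi(z)\le\phi(z^0)\}$ is bounded, and there is a $\kappa\ge1$ such that on this set*
$$
\operatorname{dist}(z,Z^*)^2\le2\kappa\,\phi(z). \tag{3}
$$

We call any such $\kappa$ a condition number. By (2), each upper bound on $f(z^k)-f^*$ below also bounds the primal error.

## 4. Distributed optimization algorithm

The following is the algorithm of [1], with the same messages, but with $k$ replaced by the local counter in every momentum coefficient.

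**Algorithm 4.1. Accelerated dual decomposition with local counters**

Initialize $z^0=z^{-1}\in Z$ and $x^{-1}=x(z^0)$. For $k\ge0$, each unit $i$ does the following.

1. Compute $x_i^k=-H_i^{-1}(\mathcal A_i^Tz^k+g_i)$ and $\bar x_i^k=x_i^k+\beta_i^k(x_i^k-x_i^{k-1})$.
2. Exchange $\bar x_i^k$ with the neighbors.
3. For each owned row $l$, project
$$z_l^k+\beta_i^k(z_l^k-z_l^{k-1})+\tfrac1L[\mathcal A\bar x^k-\mathcal B]_l$$
onto the $l$-th interval of $Z$ to obtain $z_l^{k+1}$.
4. Exchange the new multipliers with the neighbors and update the counter.

Let $d^k=z^k-z^{k-1}$. Let $D_k$ be the diagonal matrix whose $l$-th entry is the damping of the owner of row $l$, and put
$$
C_k=\frac1L\sum_i\theta_i^k\mathcal A_iH_i^{-1}\mathcal A_i^T,\qquad W_k=S-D_k+C_k .
$$
Since $x_i^k-x_i^{k-1}=-H_i^{-1}\mathcal A_i^Td^k$, the algorithm reads
$$
z^{k+1}=\mathcal P_Z\big(z^k+W_kd^k-\nabla\phi(z^k)\big), \tag{4}
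$$
where $\mathcal P_Z$ is the projection onto $Z$. The matrix $W_k$ is symmetric for all values of the counters. Define the energy
$$
E_k=\phi(z^k)+\tfrac12\|d^k\|_G^2 .
$$
Then $E_0=\phi(z^0)$, and $\|d^k\|\le2\sqrt{E_k}$ because $G\succeq\frac12I$. Given $z^*\in Z^*$, we write $u^k=z^k-z^*$.

**Proposition 2.** *Suppose that all counters are at least 4, and let $\underline\theta_k=\min_i\theta_i^k$. With $\theta=[D_k]_{ll}$, put*
$$
e_l^k=\tfrac14\theta\,(d_l^{k+1}+d_l^k)^2+\tfrac14\big(\tfrac12+\underline\theta_k-\theta\big)(d_l^{k+1}-d_l^k)^2 .
$$
*Then*
$$
E_k-E_{k+1}\ \ge\ \sum_le_l^k\ \ge\ \tfrac12\underline\theta_k\big(\|d^k\|^2+\|d^{k+1}\|^2\big), \tag{5}
$$
*and for every $z^*\in Z^*$,*
$$
\phi(z^{k+1})+\tfrac12\|u^{k+1}\|_Q^2\le\big\langle S(d^k-d^{k+1})-D_kd^k+C_kd^k,\ u^{k+1}\big\rangle . \tag{6}
$$

**Theorem 1.** *If all counters are always at least 4, Algorithm 4.1 has the following properties.*

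1. *For every pattern of restarts, $E_k$ decreases to zero and $x^k\to x^*$.*
2. *If no unit restarts and all initial counters are at most $c$, then for all $k\ge0$ and $z^*\in Z^*$,*
$$
f(z^k)-f^*\le\frac{15\Big(\sqrt L\,\|z^0-z^*\|+47c\sqrt{f(z^0)-f^*}\Big)^2}{(k+c+1)^2}. \tag{7}
$$

*Proof.* By (5), $E_k$ is non-increasing, so $z^k$ is bounded by Proposition 1. Counters grow by at most one per iteration, hence $\sum_k\underline\theta_k=\infty$. It follows from (5) that $d^k$ and $d^{k+1}$ tend to zero along a subsequence. By (6), so does $\phi(z^{k+1})$. Thus $E_k\to0$, and (2) gives statement 1.

For statement 2 we compare with the common counter $k+c$. Put
$$
\theta=\frac3{k+c+2},\qquad \tau_k=\frac{k+c+1}2,\qquad v^k=z^k+(1-\theta)d^k .
$$
Then (4) becomes $z^{k+1}=\mathcal P_Z(v^k-\nabla\phi(v^k)-r^k)$ with
$$
r^k=\big[(D_k-\theta I)-(C_k-\theta Q)\big]d^k .
$$
Both matrices in parentheses lie between $0$ and $(\frac3{k+6}-\theta)I$. Therefore
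$$
2\tau_{k+1}\|r^k\|\le\frac{3(c-4)}{k+6}\|d^k\| . \tag{8}
$$
Convexity, $Q\preceq I$ and the projection inequality give, for all $y\in Z$,
$$
\phi(z^{k+1})-\phi(y)\le\tfrac12\|v^k-y\|^2-\tfrac12\|z^{k+1}-y\|^2-\langle r^k,z^{k+1}-y\rangle .
$$
Take $y=z^k-u^k/\tau_{k+1}$, and define
$$
w^k=u^k+(\tau_k-1)d^k,\qquad V_k=2\tau_k^2\phi(z^k)+\|w^k\|^2 .
$$
We have $\tau_{k+1}(v^k-y)=w^k$ and $\tau_{k+1}(z^{k+1}-y)=w^{k+1}$. Also $\phi(y)\le(1-1/\tau_{k+1})\phi(z^k)$ and $\tau_{k+1}^2-\tau_{k+1}\le\tau_k^2$. Hence $V_{k+1}\le V_k+2\tau_{k+1}\|r^k\|\sqrt{V_{k+1}}$, which implies
$$
\sqrt{V_{k+1}}\le\sqrt{V_k}+2\tau_{k+1}\|r^k\| . \tag{9}
$$
For $k\ge k_0$, let $Y_k=\max\{\|u^{k_0}\|,\sqrt{V_{k_0}},\dots,\sqrt{V_k}\}$. The vector $u^{k+1}$ is a convex combination of $u^k$ and $w^{k+1}$, so $\|u^k\|\le Y_k$. Consequently
$$
\phi(z^k)\le\frac{2Y_k^2}{(k+c+1)^2},\qquad\|d^k\|\le\frac{4Y_k}{k+c-1}. \tag{10}
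$$
Choose $k_0=12c$. By (8)–(10), $Y_{k+1}\le\big(1+\frac{12c}{k(k+1)}\big)Y_k$, and so $Y_k\le eY_{k_0}$. Since $\|d^j\|\le2\sqrt{E_0}$ for all $j$,
$$
Y_{k_0}\le\|u^0\|+24c\sqrt{E_0}+13c\sqrt{E_0}+10c\sqrt{E_0}.
$$
The last three terms bound $\|u^{k_0}-u^0\|$, $(\tau_{k_0}-1)\|d^{k_0}\|$ and $\tau_{k_0}\sqrt{2\phi(z^{k_0})}$. As $2e^2<15$, this proves (7) for $k\ge k_0$. For $k<k_0$, the right-hand side of (7) is at least $LE_0$. □

**Remark 1.** The proof of (7) uses $d^0=0$ only to identify $E_0$ with $\phi(z^0)$. It can therefore be started at the last restart, and the rate $O(\frac1{k^2})$ holds whenever there are finitely many restarts.

### 4.1. Linear convergence under local restarts

When restarts recur, the rate can be bounded in terms of the smallest damping and the time-averaged damping.

**Theorem 2.** *Let $\kappa$ satisfy (3) and put $T=\lceil30\sqrt\kappa\rceil$. Suppose that all counters are at least 4, and that none equals 4 at two consecutive iterations. Suppose also that $\theta_i^k\ge\underline\theta>0$, and that each unit's average damping over any $T$ consecutive iterations is at most $\bar\theta$. Then*
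$$
f(z^k)-f^*\le2\,(f(z^0)-f^*)\exp\Big(-\frac k{4000}\min\Big\{\underline\theta,\frac1{\kappa\bar\theta}\Big\}\Big). \tag{11}
$$

*Proof.* Put
$$
\eta=\min\Big\{\frac{T\underline\theta}{800},\frac1{4T\bar\theta}\Big\}.
$$
The product of the two entries is at most $1/3200$, so $\eta<1/50$. We show that the energy falls by the factor $1-\eta$ in any $T+1$ iterations.

Shift time so that these iterations start at 0. Let $E=E_0>0$ and $\Delta=E_0-E_{T+1}$, and assume for contradiction that $\Delta\le\eta E$. Let $z^*$ be the point of $Z^*$ nearest to $z^0$, so that $\|u^0\|^2\le2\kappa E$.

We first bound the velocities. By (5),
$$
\Sigma:=\sum_{k=0}^T\|d^k\|^2\le\frac{2\Delta}{\underline\theta}\le\frac{TE}{400}.
$$
If the owner of row $l$ has counter at least 5, then $\theta=[D_k]_{ll}\le\frac37$ and $\frac12-\theta\ge\frac\theta6$. This gives $\theta(d_l^k)^2\le12e_l^k$. If the counter is 4, its next value is 5, and
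$$
\tfrac12(d_l^k)^2\le(d_l^{k+1}+d_l^k)^2+(d_l^{k+1})^2\le8e_l^k+28e_l^{k+1}.
$$
Summing over $l$ and $k$ yields
$$
\sum_{k=0}^{T-1}\|d^k\|_{D_k}^2\le40\Delta .
$$

Different coordinates are damped at different times, so we bound the positions coordinate by coordinate. The Minkowski and Cauchy–Schwarz inequalities give
$$
U:=\Big(\sum_l\max_{0\le k\le T}(u_l^k)^2\Big)^{1/2}\le\|u^0\|+\sqrt{T\Sigma}\le\frac{T\sqrt E}{10}.
$$
Since $\sum_{k<T}\|u^{k+1}\|^2_{D_k}\le T\bar\theta\,U^2$, it follows that
$$
\sum_{k=0}^{T-1}|\langle D_kd^k,u^{k+1}\rangle|\le\sqrt{40\Delta T\bar\theta}\;U\le\frac{\sqrt{10}}{10}TE .
$$

Finally, $0\preceq C_k\preceq\frac12Q$ implies $\langle C_kd^k,u^{k+1}\rangle\le\frac18\|d^k\|^2+\frac12\|u^{k+1}\|_Q^2$. Inserting this in (6) gives
$$
\phi(z^{k+1})\le\langle Sd^k,u^k\rangle-\langle Sd^{k+1},u^{k+1}\rangle+\langle Sd^k,d^{k+1}\rangle+\tfrac18\|d^k\|^2-\langle D_kd^k,u^{k+1}\rangle .
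$$
Sum over $k=0,\dots,T-1$ and add the kinetic energies, whose total is at most $\Sigma/2$. The first two terms telescope, and we obtain
$$
0.98\,TE\le\sum_{k=1}^TE_k\le4\sqrt E\,U+2\Sigma+\frac{\sqrt{10}}{10}TE<0.73\,TE,
$$
a contradiction.

In the original time, therefore, $E_k\le E_0e^{\eta}e^{-\eta k/(T+1)}$. The bounds $30\le T\le31\sqrt\kappa$ give (11). □

**Remark 2.** Under the first hypothesis on the counters in Theorem 2, any restart rule that keeps them $O(\kappa)$ needs $O(\kappa\ln\frac1\epsilon)$ iterations, the usual order for the plain gradient method. If the counters are also kept between two fixed positive multiples of $\sqrt\kappa$, then $O(\sqrt\kappa\ln\frac1\epsilon)$ iterations suffice, with no coordination.

## 5. Examples

All examples have $H=I$, $g=0$, equality constraints only, and $z^0=0$. The first shows that 4 cannot be replaced by 3 in Theorem 1.

**Proposition 3.** *Consider two units with the single constraint $x_1+3x_2=1$, owned by unit 1, and the nominal step size. Suppose that the counter of unit 1 stays in $\{1,2,3\}$, while that of unit 2 starts at 4 or more and never restarts. Then $\|x^k-x^*\|\ge C\cdot1.03^k$ for some $C>0$ and all $k\ge2$.*

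A shorter step does not make the classical restart safe, because restarts can then excite a resonance.

**Proposition 4.** *For every $\alpha\in(0,1]$ there is a problem with two units, and a pattern of restarts to 1, for which Algorithm 4.1 with $\alpha$ times the nominal step size has unbounded primal iterates.*

We turn to periodic restarts. Let each counter cycle through $4,\dots,K+3$, where $K\ge2$, with its own phase. The average damping over a period is
$$
\bar\theta_K=\frac1K\sum_{n=4}^{K+3}\frac3{n+2}=\Theta\Big(\frac{\ln K}K\Big),
$$
which decreases with $K$. When the phases are spread out, a slow mode shared by all units is subject to this average at every iteration.

**Proposition 5.** *If $\kappa\bar\theta_K^2\ge3072$, there is a problem with $K$ fully coupled units and condition number $\kappa$, and a choice of phases, such that with the nominal step size*
$$
f(z^k)-f^*\ge(f(z^0)-f^*)\exp\Big(-\frac{64k}{\kappa\bar\theta_K}\Big)>0\qquad\text{for all }k\ge0 .
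$$

Let $N(K,\kappa,\epsilon)$ be the smallest iteration number from which $f(z^k)-f^*\le\epsilon(f(z^0)-f^*)$ holds for all phases, and for all problems, step sizes and starting points that satisfy (3).

**Theorem 3.** *Let $\kappa$ exceed a sufficiently large absolute constant and let $0<\epsilon\le\frac12$. The following hold with absolute constants.*

1. *If $2\le K\le40\sqrt\kappa$, then*
$$
N(K,\kappa,\epsilon)=\Theta\Big(\frac{\kappa\ln K}K\ln\frac1\epsilon\Big).
$$
2. *If $36\sqrt\kappa\le K\le40\sqrt\kappa$ and all phases are equal, then $O(\sqrt\kappa\ln\frac1\epsilon)$ iterations suffice. For the same $K$, statement 1 gives $N=\Theta(\sqrt\kappa\ln\kappa\ln\frac1\epsilon)$.*
3. *There is an absolute $\epsilon_0>0$ such that $N(K,\kappa,\epsilon_0)=\Omega(\sqrt{\kappa\ln\kappa})$ for every $K\ge2$.*

*Proof.* In statement 1 we have $K\le2T$, so Theorem 2 applies with $\underline\theta=3/(K+5)$ and $\bar\theta=3\bar\theta_K$. Since $K^2=O(\kappa)$, the minimum in (11) has the order of $1/(\kappa\bar\theta_K)$. For large $\kappa$ we have $\kappa\bar\theta_K^2\ge3072$ throughout the range, and Proposition 5 gives the matching lower bound.

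For statement 2, place time 0 at a common restart and choose $z^*$ nearest to $z^0$. Use the proof of Theorem 1 with $c=4$ and $k_0=0$. During the period $r^k=0$, so (9) gives
$$
Y_K=Y_0\le\tfrac52\sqrt{2E_0}+\sqrt{2\kappa E_0}+3\sqrt{E_0}\le8\sqrt{\kappa E_0}.
$$
By (10), $E_K\le10Y_K^2/K^2\le\frac12E_0$. Each full period thus halves the energy.

For statement 3, suppose first that $K\le\sqrt{\kappa\ln\kappa}$. Then $\bar\theta_K=\Omega(\sqrt{\ln\kappa/\kappa})$, and we apply Proposition 5 at $k=\lfloor\kappa\bar\theta_K\rfloor$.

Otherwise, put $J=\lfloor\frac12\sqrt{\kappa\ln\kappa}\rfloor$ and $\mu=1/\kappa$. Take the problem of Section 7.5 with all counters starting at $J+4$. No restart occurs in the first $J$ iterations, and the damping is at most $3/J$. By (12) with $h^k=0$, each iteration maps $(\sqrt\mu\,m_k,v_k)$ by a rotation through the angle $\sqrt\mu$ plus a matrix of norm $O(1/J)$.

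This vector starts at $(\sqrt\mu,0)$, so its length remains $\Theta(\sqrt\mu)$ for $k\le J$. Since $J\sqrt\mu\to\infty$, its angle advances by $(1+o(1))\sqrt\mu$ per iteration. At some $k\in[J/2,J]$ it is therefore within $\pi/4$ of the first coordinate axis. There $\phi(z^k)/\phi(z^0)=m_k^2$ is bounded below by an absolute constant. □

## 6. Conclusions

The accelerated dual decomposition algorithm of [1] does not need a common iteration counter, provided that no counter falls below 4. Every local restart rule then leads to convergence, and offsets between counters preserve the rate $O(\frac1{k^2})$. Periodic restarts to 4 with arbitrary phases remain accelerated up to a logarithmic factor, and no period removes this loss entirely.

The results assume synchronous communication rounds, and the constants have not been optimized. Two questions remain open. Our divergent examples use frequent restarts, and we do not know whether rare restarts to 1 can also cause divergence. For the best period and a fixed small accuracy, Theorem 3 leaves the worst-case iteration count between the orders $\sqrt{\kappa\ln\kappa}$ and $\sqrt\kappa\ln\kappa$.

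## 7. Appendix

### 7.1. Proof for Proposition 1

These facts are known [1, 5], and we include the short argument. With $u=z-z^*$,
$$
\phi(z)=\langle\nabla\phi(z^*),u\rangle+\tfrac12\|u\|_Q^2,
$$
and both terms are non-negative on $Z$. Since $\|x(z)-x^*\|_H^2=L\|u\|_Q^2$, we obtain (2). Moreover,
$$
Z^*=\{z\in Z: Q^{1/2}u=0,\ \langle\nabla\phi(z^*),u\rangle\le0\}.
$$
By Hoffman's bound [16], the distance to a non-empty polyhedron is at most a constant times the violation of its defining constraints. Hence $\operatorname{dist}(z,Z^*)\le h(\sqrt{2\phi(z)}+\phi(z))$ on $Z$ for some $h$. This gives (3) on the level set, which is bounded because $Z^*$ is. □

### 7.2. Proof for Proposition 2

By (4), every $y\in Z$ satisfies
$$
\langle d^{k+1}-W_kd^k+\nabla\phi(z^k),\ z^{k+1}-y\rangle\le0 .
$$
Take $y=z^k$. As $\phi$ is quadratic,
$$
\phi(z^{k+1})-\phi(z^k)\le-\|d^{k+1}\|_G^2+\langle W_kd^k,d^{k+1}\rangle .
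$$
Using the symmetry of $W_k$, this is equivalent to
$$
E_k-E_{k+1}\ge\tfrac14\|d^{k+1}+d^k\|^2_{G-W_k}+\tfrac14\|d^{k+1}-d^k\|^2_{G+W_k}.
$$
All dampings lie in $[\underline\theta_k,\frac12]$, so $\underline\theta_kQ\preceq C_k\preceq\frac12Q$. Therefore
$$
G-W_k=D_k+\tfrac12Q-C_k\succeq D_k,
$$
$$
G+W_k=2I-\tfrac32Q-D_k+C_k\succeq\big(\tfrac12+\underline\theta_k\big)I-D_k .
$$
This proves the first inequality in (5). The second follows because both lower bounds dominate $\underline\theta_kI$.

For (6), take $y=z^*$ and use the identities
$$
\nabla\phi(z^{k+1})=\nabla\phi(z^k)+Qd^{k+1},\qquad
\langle\nabla\phi(z^{k+1}),u^{k+1}\rangle=\phi(z^{k+1})+\tfrac12\|u^{k+1}\|_Q^2 .
$$
□

### 7.3. Proof for Proposition 3

Here $L=10$, $Q=1$ and $u^0\ne0$. Equation (4) becomes
$$
u^{k+1}=-b_k(u^k-u^{k-1}),\qquad b_k=0.9\,(\theta_1^k-\theta_2^k).
$$
Since $\theta_1^k\ge\frac35$, $\theta_2^k\le\frac12$ and $\theta_2^k\to0$, we have $b_k>0$ for all $k$ and $b_k\ge0.53$ for large $k$.

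The numbers $y_k=(-1)^ku^k/u^0$ satisfy $y_0=1$, $y_1=0$ and $y_{k+1}=b_k(y_k+y_{k-1})$. They are positive for $k\ge2$. Because $1.03^2<0.53\,(1.03+1)$, induction bounds them below by a positive multiple of $1.03^k$. Finally, $\|x^k-x^*\|=\sqrt{10}\,|u^k|$. □

### 7.4. Proof for Proposition 4

Let unit 1 hold two scalar variables $x_1,x_1'$ and let unit 2 hold $x_2$. Unit 1 owns the constraints
$$
\sqrt{\lambda\delta}\,x_1+\sqrt{\lambda(1-\delta)}\,x_2=1,\qquad\sqrt\alpha\,x_1'=0,
$$
where $0<\lambda\le\alpha$ and $0<\delta<1$. Then $L=1$ gives $\alpha$ times the nominal step size. The second multiplier remains zero, and the error in the first obeys
$$
u^{k+1}=(1-\lambda)u^k+\big[\beta_1^k-\lambda\delta\beta_1^k-\lambda(1-\delta)\beta_2^k\big](u^k-u^{k-1}).
$$
Unit 1 never restarts. The counter of unit 2 repeats the pattern $1,\dots,1,2$ of length $q$.

Consider first the limit $\delta=0$, $\beta_1^k=1$. Write $\lambda=2-2\cos\omega$ and $\zeta=\lambda/4$. The map of $(u^k,u^{k-1})$ over one period is similar to
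$$
\begin{pmatrix}2\cos\omega-\zeta&\zeta-1\\1&0\end{pmatrix}\begin{pmatrix}2\cos\omega&-1\\1&0\end{pmatrix}^{q-1}.
$$
Its determinant is $1-\zeta$ and its trace is
$$
(2-\zeta)\cos q\omega-\zeta\tan(\omega/2)\sin q\omega .
$$
Fix $q\ge6$ with $2-2\cos(2\pi/q)\le\alpha$, and take $\omega$ slightly smaller than $2\pi/q$. The trace then exceeds $2-\zeta$. Hence one eigenvalue is greater than 1 and the other lies in $(0,1)$.

A non-zero solution cannot have $d^k=d^{k+1}=0$. In particular this holds for the decaying solution, so we can choose the phase of unit 2 such that the initial direction $(1,1)$ is not the stable one.

In eigenvector coordinates, with $\xi_1$ the unstable coordinate, the initial vector then lies in a cone $|\xi_2|\le C|\xi_1|$. Every matrix sufficiently close to the period map preserves this cone and multiplies $|\xi_1|$ by at least a fixed factor greater than 1. All actual period maps are this close if $\delta$ is small and the initial counter of unit 1 is large. Thus $\|x^k-x^*\|=\sqrt\lambda\,|u^k|$ is unbounded. □

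### 7.5. Proof for Proposition 5

Take $K$ units with scalar variables. Let $\mathbf 1$ be the vector of ones, and put
$$
\mu=\frac1\kappa,\qquad a=1-\sqrt\mu,\qquad\Pi=\frac1K\mathbf 1\mathbf 1^T,\qquad\mathcal A=I-a\Pi,\qquad\mathcal B=\mu\mathbf 1 .
$$
Unit $i$ owns row $i$. Then $L=1$, $S=(1-\mu)\Pi$ and $u^0=\mathbf 1$. The smallest eigenvalue of $Q$ is $\mu$, so (3) holds.

Write $D_k=t_kI+\operatorname{diag}(h^k)$, where $t_k$ is the mean damping at iteration $k$ and $\mathbf 1^Th^k=0$. Since $C_k=\mathcal AD_k\mathcal A$,
$$
W_k=(1-t_k)S-a\Pi\operatorname{diag}(h^k)-a\operatorname{diag}(h^k)\Pi .
$$
Let $m_k=\mathbf 1^Tu^k/K$ and $v_k=m_{k-1}-m_k$, with $m_j=1$ and $v_j=0$ for $j\le0$. The recursion $u^{k+1}=Su^k+W_kd^k$ gives $u^{k+1}=m_{k+1}\mathbf 1+av_kh^k$. Substituting this into the equation for the mean yields
$$
v_{k+1}=\mu m_k+(1-\mu)(1-t_k)v_k+\frac{a^2}K\big\langle h^k,\ v_{k-1}h^{k-1}-v_{k-2}h^{k-2}\big\rangle . \tag{12}
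$$

Give the units all $K$ different phases. Then $t_k=\bar\theta_K$ for every $k$, and $\|h^k\|^2/K$ is at most the mean squared damping. The ratio of the mean squared damping to $\bar\theta_K$ decreases with $K$ and equals $85/182$ at $K=2$. Since $1-\frac{85}{91}>\frac1{16}$, (12) implies
$$
|v_{k+1}|\le\mu|m_k|+\Big(1-\frac{\bar\theta_K}{16}\Big)\max_{0\le j\le2}|v_{k-j}| .
$$
Put $\rho=32\mu/\bar\theta_K$. The hypothesis says that $\rho\le\bar\theta_K/96$.

We claim that $m_j>0$ and $|v_j|\le\rho m_j$ for all $j$. If this holds for $j\le k$, then $m_{j-1}\le(1+\rho)m_j$ for these $j$, and
$$
|v_{k+1}|\le\rho m_k(1+\rho)^2\Big(1-\frac{\bar\theta_K}{32}\Big)\le\frac{\rho m_k}{1+\rho}.
$$
Hence $m_{k+1}\ge m_k/(1+\rho)$ and $|v_{k+1}|\le\rho m_{k+1}$, which completes the induction. It follows that $m_k\ge e^{-\rho k}$, and therefore
$$
\phi(z^k)\ge\tfrac12\mu Km_k^2\ge\phi(z^0)e^{-2\rho k}.
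$$
□
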